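# Deterministic Equivalents of Sublinear Order for Two Classes of Stochastic Semidefinite Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

A two-stage stochastic semidefinite program (SSDP) with $K$ realizations is equivalent to a deterministic semidefinite program (DSDP) whose matrix order is linear in $K$. Jin, Ariyawansa and Zhu [11] designed homogeneous self-dual algorithms around this formulation. We show that much smaller exact formulations can exist. Throughout, the dimensions of the two stages are fixed, the first-stage feasible set and the set of possible data are compact, and the second-stage problems have independent constraints and are strictly primal and dual feasible.

If the second-stage solutions are nondegenerate and strictly complementary and the objective is uniformly strongly convex, then the epigraph of the objective has an exact DSDP formulation of order $O(K^{1/2+\varepsilon})$ for every $\varepsilon>0$. The exponent $1/2$ is optimal. Without these additional conditions, order $K^{1-\gamma}$ suffices with high probability, for some $\gamma>0$ depending on the model. For this result the equations linking the stages must have random right-hand sides, and the realizations must be sampled from a density bounded above and away from zero on a box.

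**Keywords:** Stochastic semidefinite programming, deterministic equivalent, semidefinite lifts, extension complexity.

## 1 Introduction

Stochastic semidefinite programs (SSDPs) were introduced by Ariyawansa and Zhu [3] (see also [13]). When the random data have $K$ realizations, an SSDP can be written as a deterministic semidefinite program (DSDP) with one matrix block for each realization. The order of this program, meaning the sum of the orders of its blocks, grows linearly with $K$.

That growth governs the standard complexity bounds. Jin, Ariyawansa and Zhu [11] used the block structure to lower the cost of the homogeneous self-dual algorithm of [15] from $O(K^{4.5})$ to $O(K^{1.5})$ operations. One iteration costs $O(K)$, and the remaining factor is the square root of the order. The decomposition algorithms in [4, 7, 13] likewise keep a separate barrier term for each realization. One can seek better iteration bounds by changing the barrier, as in [18], but this does not produce a smaller semidefinite program.

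In this paper we ask how large the equivalent DSDP has to be. We require exact equivalence: the DSDP must represent the expected cost at every feasible first-stage decision, as the usual formulation does. We fix the dimensions of the two stages and assume compactness and strict feasibility (Assumption 1). We prove three results.

1. If the recourse is nondegenerate (Assumption 2) and the objective is strongly convex with a fixed modulus, then order $O(K^{1/2+\varepsilon})$ suffices, whatever the realizations and their probabilities (Theorem 1).
2. One such SSDP, with $2\times2$ blocks, requires order at least $\sqrt{2K}-1/2$ (Theorem 2). The worst-case order in this class is therefore $K^{1/2+o(1)}$.
3. For sampled problems with random right-hand sides and a density bounded above and away from zero on a box (Assumption 3), order $K^{1-\gamma}$ suffices with high probability (Theorem 3). Neither smoothness nor strong convexity is needed, so linear recourse is included.

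To our knowledge, these are the first exact formulations of order $o(K)$ for general classes of SSDPs.

The closest earlier work concerns lifts of convex sets. Helton and Nie [10] represent positively curved sets by constructing local lifts and taking their convex hull, and we follow that plan. Shitov [17] and Kwan, Sauermann and Zhao [12] obtain sublinear polyhedral lifts of polygons and of random polytopes. Their idea of letting distant parts of the boundary share inequalities reappears in Theorem 3. Theorem 2 adapts the algebraic degree bound of Fawzi and Safey El Din [8] to a sum of square roots, whose exponential degree is familiar from [14].

The main new ingredient is the construction behind the upper bounds. A product of matrices of order $N$ can carry $N^{2-o(1)}$ independent scalar products. This phenomenon goes back to Strassen [19], and in combinatorial form to Behrend [5] and Ruzsa and Szemerédi [16] (see also [2]). We use it to place the optimality equations of all realizations in the powers of one matrix of order $K^{1/2+\varepsilon}$. We then relax those powers by linear matrix inequalities, and show by a contraction argument that the resulting formulation is exact.

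Section 2 collects notation and quoted results, and §3 defines the problem. The construction is given in §4, and the three theorems are proved in §5. Section 6 discusses their scope.

## 2 Preliminaries

### 2.1 Notation and terminology

As in [11], $\mathbb R^{n\vee n}$ is the space of real symmetric matrices of order $n$, and $U\bullet V:=\operatorname{trace}(U^{\mathsf T}V)$. We write $|\cdot|$ for the Euclidean or Frobenius norm, $|\cdot|_\infty$ for the maximum norm, and $\|\cdot\|_2$ for the spectral norm.

For a polynomial or power series $f$, let $\|f\|$ be the sum of the absolute values of its coefficients. For vectors of series we take the largest norm of a component, and for matrices the largest row sum of norms. This norm is submultiplicative and bounds the values of $f$ on the cube $|x|_\infty\le1$. It does not increase when series of norm at most $1$ are substituted for the variables.

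A *lift* of a set $\mathcal S$ is a finite system of linear equations and linear matrix inequalities (LMIs), with real coefficients and auxiliary variables, whose solution set projects onto $\mathcal S$. The LMIs are its *blocks*, and its *order* is the sum of their orders. A scalar inequality has order one.

We use two standard constructions. First, the unit ball of $\mathbb R^M$ has a lift of order $O(\sqrt M)$. Arrange the coordinates in a square matrix $U$, padded with zeros, and require

$$\begin{bmatrix}I&U\\U^{\mathsf T}&V\end{bmatrix}\succeq0,\qquad \operatorname{trace}V\le1. \tag{1}$$

Second, a lift of a nonempty closed convex set $\mathcal S$ can be *homogenized* by multiplying its constant terms by a variable $\lambda\ge0$. For $\lambda>0$ the projection is $\lambda\mathcal S$. For $\lambda=0$ it contains the origin and lies in the recession cone of $\mathcal S$.

### 2.2 Results from algebraic geometry

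Sets and functions defined from semialgebraic ones by first-order formulas are semialgebraic. We also need the following facts.

**(F1)** A positive semialgebraic function of $\delta\in(0,\delta_0)$ lies between $\delta^A$ and $\delta^{-A}$ for some $A$ and all small $\delta$ [6, §2.6].

**(F2)** (Łojasiewicz) Let $f,g\ge0$ be continuous semialgebraic functions on a compact semialgebraic set. If $f$ vanishes wherever $g$ does, then $f^A\le cg$ for some $A,c>0$ [6, Corollary 2.6.7].

**(F3)** For a semialgebraic function on an open set, the points near which it is analytic form a dense open semialgebraic subset. Density follows from stratification [6]. Semialgebraicity follows from Tamm's theorem [20] that, for some finite $r$, these are exactly the points near which the function is $C^r$.

**(F4)** (Artin–Mazur) Let $\varphi$ be analytic and semialgebraic on a connected open set $\mathcal O\subset\mathbb R^e$. There is an analytic semialgebraic map $y:\mathcal O\to\mathbb R^s$ with $y_1=\varphi$ whose graph is open in a nonsingular algebraic set of dimension $e$ [6, Theorem 8.4.4]. In particular, there are finitely many polynomials that vanish on the graph and whose Jacobian with respect to $y$ has rank $s$ along it.

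**(F5)** The $\tau$-neighborhood of a fixed bounded semialgebraic subset of $\mathbb R^e$ of dimension less than $e$ has volume $O(\tau)$ for $\tau\le1$ [21].

**(F6)** (Bézout) A subset of $\mathbb C^n$ defined by equations of degree at most two has at most $2^n$ irreducible components [9].

## 3 DSDP Equivalents of SSDPs

### 3.1 Definition of a DSDP equivalent

We assume that the first-stage feasible set $\{X_0\in\mathbb R^{n_0\vee n_0}:\mathcal W_0X_0=h_0,\ X_0\succeq0\}$ is compact and has dimension $d\ge1$. In coordinates on its affine hull, it becomes a set $\mathcal X\subset\mathbb R^d$ with nonempty interior, described by one LMI of order $n_0$.

The second-stage data are polynomial functions of a parameter $\xi$ in a compact set $\Xi\subset\mathbb R^e$. For example, $\xi$ may list the data entries themselves. The recourse function is

$$Q(x,\xi):=\min\{C(\xi)\bullet Y:\ B(\xi)x+\mathcal W(\xi)Y=h(\xi),\ Y\succeq0\}, \tag{2}$$

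where $Y\in\mathbb R^{n_1\vee n_1}$. The dual of (2) maximizes $\pi^{\mathsf T}(h-Bx)$ subject to $\mathcal W^*\pi+S=C$ and $S\succeq0$.

Given realizations $\xi_1,\dots,\xi_K\in\Xi$ with probabilities $p_k>0$, the SSDP is to minimize

$$F(x):=q_0(x)+\sum_{k=1}^Kp_kQ(x,\xi_k) \tag{3}$$

over $\mathcal X$. The first-stage cost $q_0$ may be linear, as in [11], or convex quadratic. We write $C_k:=C(\xi_k)$, and similarly for the other data.

**Definition.** A *DSDP equivalent* of (3) is a lift of $\operatorname{epi}F:=\{(x,t):x\in\mathcal X,\ t\ge F(x)\}$.

Minimizing $t$ over such a lift gives exactly the optimal value and optimal first-stage decisions of the SSDP. This remains true after any linear first-stage cost is added. For linear $q_0$, the formulation in [11] gives an equivalent of order $n_0+Kn_1+1$.

Since $\operatorname{epi}F$ contains no line, the values of the blocks of a lift determine $(x,t)$. Every equivalent can therefore be put in primal standard form, with the same block orders and with $(x,t)$ an affine function of the block diagonal matrix variable.

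### 3.2 Assumptions

We call $\mathcal X$, $\Xi$, $q_0$ and the data polynomials the *model*. Implied constants may depend on the model, on $\varepsilon$ and on the density bounds below, but not on $K$, $\xi_k$ or $p_k$.

**Assumption 1.** For every $(x,\xi)\in\mathcal X\times\Xi$, the operator $\mathcal W(\xi)$ is surjective, and (2) and its dual are strictly feasible.

Optimal triples $(Y,\pi,S)$ then exist. They satisfy $\hat S\bullet Y+S\bullet\hat Y=\hat S\bullet\hat Y$ for any strictly feasible pair $(\hat Y,\hat S)$, and such a pair can locally be chosen continuously in $(x,\xi)$. By compactness, there is a constant $R$ that bounds $|Y|$, $|\pi|$ and $|S|$ for all optimal triples. Hence

$$Q(x,\xi)=\min_{Y\succeq0,\,|Y|\le R}\ \max_{|\pi|\le R}\ \big[C\bullet Y+\pi^{\mathsf T}(h-Bx-\mathcal WY)\big].$$

Thus $Q$ is Lipschitz on $\mathcal X\times\Xi$. It is also convex in $x$.

Each upper bound uses one of the next two assumptions.

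**Assumption 2 (nondegenerate recourse).** For every $(x,\xi)\in\mathcal X\times\Xi$, the system

$$Bx+\mathcal WY=h,\qquad \mathcal W^*\pi+S=C,\qquad YS+SY=0 \tag{4}$$

has a nonsingular Jacobian with respect to $(Y,\pi,S)$ at some optimal triple.

This holds under strict complementarity and primal and dual nondegeneracy [1].

**Assumption 3 (sampling with random right-hand sides).** We have $\Xi=[0,1]^e$ and $\xi=(\eta,\zeta)$, where $\zeta$ may be absent. The data $C$ and $\mathcal W$ depend only on $\zeta$, and

$$h(\xi)-B(\xi)x=\hat h(\zeta)+E\big(\eta-\hat B(\zeta)x\big)$$

for a fixed matrix $E$ and polynomial maps $\hat h,\hat B$. The $\xi_k$ are independent samples from a density on $\Xi$ that lies between two positive constants, and $p_k=1/K$.

This form arises when each equation involving $x$ has its own random right-hand side. The other equations may be deterministic, and any box can be rescaled to $[0,1]^e$.

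## 4 A Method for Packing Many Realizations into a Few Blocks

### 4.1 Packing monomials

For symmetric matrices $Z_0=I,Z_1,\dots,Z_{2j}$, consider the block LMIs

$$(Z_{a+b})_{a,b=0}^{j}\succeq0,\qquad (Z_{a+b}-Z_{a+b+2})_{a,b=0}^{j-1}\succeq0. \tag{5}$$

These are the usual moment conditions for the interval $[-1,1]$. They hold for $Z_a=Z^a$ whenever $Z$ is symmetric and $\|Z\|_2\le1$.

**Lemma 1.** *If (5) holds, then $\|Z_j-Z_1^j\|_2\le j^2\operatorname{trace}(Z_2-Z_1^2)$.*

*Proof.* By the first LMI, $Z_{a+b}=V_a^{\mathsf T}V_b$ for some matrices $V_0,\dots,V_j$. By the second, there is a linear contraction $H$ with $HV_a=V_{a+1}$ for $a<j$. Since $V_0^{\mathsf T}V_0=I$, the matrix $Z_1=V_0^{\mathsf T}HV_0$ has spectral norm at most one.

Put $\Delta_a:=V_a-V_0Z_1^a$ and $U:=Z_2-Z_1^2$. Then

$$\Delta_1^{\mathsf T}\Delta_1=U,\qquad \Delta_1^{\mathsf T}V_0=0,\qquad \Delta_{a+1}=H\Delta_a+\Delta_1Z_1^a\quad(a<j).$$

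It follows that $U\succeq0$ and $\|\Delta_a\|_2\le a\|U\|_2^{1/2}$. Moreover,

$$Z_{a+1}-Z_1Z_a=\Delta_1^{\mathsf T}V_a=\Delta_1^{\mathsf T}\Delta_a.$$

Hence $\|Z_{a+1}-Z_1^{a+1}\|_2\le\|Z_a-Z_1^a\|_2+a\|U\|_2$. Sum over $a<j$ and use $\|U\|_2\le\operatorname{trace}U$. □

**Lemma 2.** *Fix $j\ge1$ and $\varepsilon>0$, and take $M$ monomials of degree at most $j$ in variables $u_i$. There is a system of linear equations and LMIs of order $O(M^{1/2+\varepsilon})$ with the properties below. Its variables include the $u_i$, a companion $\sigma_i$ of each $u_i$, and a variable $L(m)$ for each listed monomial $m$.*

*(a) If $|u|_\infty\le1$, then the values $\sigma_i=u_i^2$ and $L(m)=m(u)$ extend to a solution.*

*(b) Extend $L$ linearly. For every solution and every linear combination $P$ of the listed monomials,*

$$|L(P)-P(u)|\le\Gamma\|P\|\theta,\quad\text{where}\quad \Gamma:=(2jM)^{j+1},\quad \theta:=\max\{0,\max_i(\sigma_i-u_i^2)\}.$$

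*Proof.* Choose an integer $\nu\ge2$ with $\nu/(2\nu-2)\le1/2+\varepsilon$. Let $n$ be the least positive integer with $n^{2\nu-2}\ge\nu M$. The squared norm takes at most $\nu n^2$ values on $\{1,\dots,n\}^\nu$. So some sphere about the origin contains a set $\mathcal B$ of at least $n^{\nu-2}/\nu$ of these points. We can therefore assign distinct pairs $(a,b)\in\{1,\dots,n\}^\nu\times\mathcal B$ to the monomials.

Form a graph on $\{0,\dots,j\}\times\{1,\dots,(j+1)n\}^\nu$. It has $O(M^{1/2+\varepsilon})$ vertices. For the monomial $m$ with pair $(a,b)$, insert the path

$$(0,a),\ (1,a+b),\ \dots,\ (j,a+jb).$$

Label its edges with the factors of $m$, padded with ones. Any edge determines $b$ and then $a$, so different paths share no edge. Put $\kappa:=1/(2jM)$, and let $Z(u)$ be the symmetric adjacency matrix whose weights are $\kappa$ times the labels.

A walk of length $j$ from $(0,a)$ to $(j,a+jb)$ must increase the first coordinate at each step. Its increments in the second coordinate lie in $\mathcal B$ and have average $b$. Since $\mathcal B$ lies on a sphere, they all equal $b$. The corresponding entry of $Z(u)^j$ is therefore $\kappa^jm(u)$.

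The system consists of (5) and the following linear equations:

- $Z_1=Z(u)$;
- $\kappa^jL(m)$ equals the entry of $Z_j$ corresponding to $m$;
- $\operatorname{trace}Z_2$ equals $2\kappa^2$ times the sum of the squared edge labels, with each $u_i^2$ replaced by $\sigma_i$.

If $|u|_\infty\le1$, then $\|Z(u)\|_2\le1$, and taking $Z_a=Z(u)^a$ proves (a). Every solution satisfies $\operatorname{trace}(Z_2-Z_1^2)\le2\kappa^2jM\theta=\kappa\theta$. Lemma 1 now gives $|L(m)-m(u)|\le j^2\kappa^{1-j}\theta\le\Gamma\theta$, which proves (b). □

### 4.2 Packing implicit functions

Fix positive integers $s$ and $q$. Call a power series $g$ in $x\in\mathbb R^d$ *tame* if it is the first component of a vector $y$ of $s$ series such that

$$y=G(x,y),\qquad \|y\|\le1,\qquad \deg G\le q,\qquad \|G\|\le1/(2q) \tag{6}$$

for some polynomial map $G$. The next lemma is a form of the implicit function theorem.

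**Lemma 3.** *Let $\Phi:\mathbb R^d\times\mathbb R^s\to\mathbb R^s$ be a polynomial map of degree at most $q$, with $\Phi(x_0,y_0)=0$ and $J:=\Phi_y(x_0,y_0)$ invertible. Suppose that $\Lambda\ge1$ bounds $\|\Phi\|$, $\|J^{-1}\|$, $|x_0|_\infty$ and $|y_0|_\infty$, and let $0<a\le(4\Lambda)^{-q-2}$. Let $y(\cdot)$ be a continuous solution of $\Phi=0$ through $(x_0,y_0)$, defined on a connected subset of $x_0+a^2[-1,1]^d$. Then, on that subset,*

$$y_1(x_0+a^2u)=y_1(x_0)+ag(u)$$

*for a tame series $g$.*

*Proof.* Set $G(u,z):=z-a^{-1}J^{-1}\Phi(x_0+a^2u,y_0+az)$. In the expansion of $\Phi$, the term $aJz$ cancels the leading $z$, and every other term carries a factor $a^2$. Hence $\|G\|\le a\Lambda^2(2\Lambda)^q\le1/(2q)$.

The map $z\mapsto G(u,z)$ is a contraction of the unit ball of vectors of series. Its fixed point $\hat y$ has norm at most $1/2$. For each real $u$ with $|u|_\infty\le1$, the same estimate shows that $\hat y(u)$ is the only fixed point in $[-1,1]^s$. Thus the set on which $y(x_0+a^2u)=y_0+a\hat y(u)$ is relatively open and closed. It contains $u=0$, so we may take $g:=\hat y_1$. □

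The following proposition is the central step.

**Proposition 1.** *Fix $d,s,q$ and $\varepsilon>0$. There is a constant $c_0\in(0,1)$ with the following property. Let*

$$f=f_0+\sum_{k=1}^Kc_kg_k,$$

*where $f_0$ is a polynomial of degree at most two, the $g_k$ are tame, and $\sum_k|c_k|\le1$. Suppose that $\nabla^2f(0)\succeq\mu I$ with $0<\mu\le1$, and put $\rho:=c_0\mu K^{-\varepsilon}$. Then*

$$\{(x,t):|x|\le\rho,\ t\ge f(x)\}$$

*has a lift of order $O(K^{1/2+\varepsilon})$, with a constant independent of $\mu$.*

*The conclusion also holds if only $\nabla^2f(0)\succeq\mu\Pi$, where $\Pi$ is an orthogonal projection such that $f(x)-f(\Pi x)$ is linear on the unit ball.*

*Proof.* The last statement follows from the first, applied to $\tilde f(x):=f(x)+\frac\mu2|x-\Pi x|^2$, because $f(x)-\tilde f(\Pi x)$ is linear. To prove the first, substitute $x=\rho u$ and fix an integer $D\ge3$ with $\varepsilon D\ge q+3$.

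*Step 1: equations with very small coefficients.* Consider one $g_k$, with $y$ and $G$ as in (6). Since $\|G_y(x,y(x))\|\le1/2$, the series $\Psi:=(I-G_y(x,y(x)))^{-1}$ exists and has norm at most two. Let $P(u)$ and $N(u)$ consist of the terms of degree less than $2D$ in $y(\rho u)$ and $\Psi(\rho u)$. The omitted tails have norms at most $\rho^{2D}$ and $2\rho^{2D}$. Define

$$z^*(u):=\rho^{-D}\big(y(\rho u)-P(u)\big),$$

$$T(u,z):=z-\rho^{-D}N(u)\big[P(u)+\rho^Dz-G(\rho u,P(u)+\rho^Dz)\big].$$

Then $\|z^*\|\le\rho^D$ and $z^*=T(u,z^*)$. Group the terms of $T$ by their degree in $z$.

- The part of degree zero is $-\rho^{-D}N[P-G(\rho u,P)]$. The bracket has norm $O(\rho^{2D})$, since it vanishes when $P$ is replaced by $y(\rho u)$.
- The part of degree one is $[I-N(I-G_y(\rho u,P))]z$. It has norm $O(\rho^{2D})$, since it vanishes when $P$ and $N$ are replaced by the full series.
- The higher parts carry a factor $\rho^{-D}\rho^{2D}$ and have total norm $O(\rho^D)$.

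Thus $\|T\|=O(\rho^D)$. The degree of $T$ is at most $q$ in $z$ and at most $D':=2D(q+1)$ in $u$.

Replace each monomial $u^\alpha$ of degree at most $D'$ by a new variable $w_\alpha$, and stack the systems for $k=1,\dots,K$. We obtain polynomials $T_i(w,z)$, $i=1,\dots,sK$. Each has degree at most $q+1$, has $O(1)$ monomials, and has norm at most a number $\beta=O(\rho^D)$. With $w^*(u):=(u^\alpha)_\alpha$, the stacked vector $z^*$ satisfies $z^*=T(w^*,z^*)$. We also have

$$f(\rho u)=f_2(u)+f_3(u)+\rho^D\sum_kc_kz^*_{k,1}(u). \tag{7}$$

Here $f_2$ is quadratic with $\nabla^2f_2\succeq\mu\rho^2I$, and $f_3$ is a polynomial of degree less than $2D$ with $\|f_3\|\le\rho^3$.

*Step 2: the lift.* We use Lemma 2 twice. First apply it to all monomials in $u$ of degree at most $2D'$, with companions $\sigma_i$. Denote the resulting functional and constant by $L'$ and $\Gamma'=O(1)$.

Next apply it to the monomials in $(w,z)$ that occur in some $T_i$ or $z_iT_i$. There are $O(K)$ of these, of degree at most $q+2$. Denote the functional and constant by $L$ and $\Gamma=O(K^{q+3})$. Require the companion of $w_\alpha$ to equal $L'(u^{2\alpha})$, and the companion of $z_i$ to equal $L(z_iT_i)$.

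Finally, writing $v:=\sum_i(\sigma_i-u_i^2)$, impose

$$|u|\le1,\quad \sigma_i\ge u_i^2,\quad |w|_\infty\le1,\quad |z|\le1,\quad w_\alpha=L'(u^\alpha),\quad z_i=L(T_i), \tag{8}$$

$$t\ge f_2(u)+\tfrac12\mu\rho^2v+L'(f_3)+\rho^D\sum_kc_kz_{k,1}. \tag{9}$$

The right side of (9) is a convex quadratic in $u$ plus a linear function, so (9) is an LMI of order at most $d+1$. We represent $|z|\le1$ by (1). The total order is $O(K^{1/2+\varepsilon})$.

Since $\rho^D\le c_0^DK^{-q-3}$, we can choose $c_0$ so small that

$$\beta\Gamma\le\tfrac14,\qquad (q+1)\beta\le\tfrac12,\qquad \sqrt{sK}\rho^D\le1,\qquad 8\Gamma'\rho\le\mu. \tag{10}$$

*Step 3: exactness.* Suppose that $|u|\le1$ and $t\ge f(\rho u)$. Take $\sigma_i=u_i^2$, $w=w^*(u)$ and $z=z^*(u)$, and let $L'$ and $L$ be evaluation at these points. By Lemma 2(a), (7) and (10), this gives a solution.

Conversely, take any solution. Then $v\ge0$, and Lemma 2(b) gives $|w-w^*(u)|_\infty\le\Gamma'v$. Let $\theta$ be the quantity in Lemma 2(b) for the second system. For the variables $w_\alpha$,

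$$L'(u^{2\alpha})-w_\alpha^2=\big[L'(u^{2\alpha})-u^{2\alpha}\big]+(u^\alpha-w_\alpha)(u^\alpha+w_\alpha)\le3\Gamma'v.$$

For the variables $z_i$, the equation $z_i=L(T_i)$ gives

$$L(z_iT_i)-z_i^2=\big[L(z_iT_i)-z_iT_i(w,z)\big]+z_i\big[T_i(w,z)-L(T_i)\big]\le2\beta\Gamma\theta\le\theta/2.$$

Hence $\theta\le\max\{3\Gamma'v,\theta/2\}$, and so $\theta\le3\Gamma'v$. It follows that $|z-T(w,z)|_\infty\le\beta\Gamma\theta\le\Gamma'v$.

By (10), $T$ is $\frac12$-Lipschitz on the unit cube in the maximum norm. Therefore

$$|z-z^*(u)|_\infty\le\Gamma'v+\tfrac12\big(\Gamma'v+|z-z^*(u)|_\infty\big),$$

that is, $|z-z^*(u)|_\infty\le3\Gamma'v$. Comparing (9) with (7), we obtain

$$t-f(\rho u)\ge\big(\tfrac12\mu\rho^2-\Gamma'\rho^3-3\Gamma'\rho^D\big)v\ge0.$$

This completes the proof. □

## 5 Complexity Analysis

### 5.1 Nondegenerate recourse

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $\varepsilon>0$. Suppose that $F(x)-\frac\mu2|x|^2$ is convex on $\mathcal X$, where $0<\mu\le1$. Then (3) has a DSDP equivalent of order $O(\mu^{-d}K^{1/2+\varepsilon})$.*

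*Proof.* The optimal triples of (2) form a convex set of solutions of (4). Assumption 2 makes one of them isolated, so the optimal triple is unique. It is bounded and the optimality conditions are closed, so it depends continuously on $(x,\xi)$.

Append to (4) a variable equal to $C\bullet Y$, and list it first. By compactness, Lemma 3 applies with the same $a$ at all points of $\mathcal X\times\Xi$. For each $x_0\in\mathcal X$ we obtain tame series $g_k$ such that

$$f(u):=q_0(x_0+a^2u)+\sum_kp_k\big[Q(x_0,\xi_k)+ag_k(u)\big]$$

equals $F(x_0+a^2u)$ whenever $|u|_\infty\le1$ and $x_0+a^2u\in\mathcal X$. Since $x_0$ is a limit of interior points of $\mathcal X$, we have $\nabla^2f(0)\succeq\mu a^4I$.

Apply Proposition 1 and add the constraint $x\in\mathcal X$. This gives a lift of order $O(K^{1/2+\varepsilon})$ for the part of $\operatorname{epi}F$ over the ball of radius $c_0\mu a^6K^{-\varepsilon}$ about $x_0$.

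Cover $\mathcal X$ by $O(\mu^{-d}K^{d\varepsilon})$ such balls. Homogenize their lifts with multipliers that sum to one, and let $(x,t)$ be the sum of the projected points. Each piece has recession cone $\{0\}\times\mathbb R_+$, and $\operatorname{epi}F$ is convex and is the union of the pieces. The result is therefore a lift of $\operatorname{epi}F$. Replacing $\varepsilon$ by $\varepsilon/(d+1)$ gives the stated order. □

### 5.2 A matching lower bound

Take $\mathcal X=[0,1]$, $\Xi=[1,2]$, $q_0=0$ and

$$Q(x,\xi)=\min\{-Y_{12}:Y_{11}=1,\ Y_{22}=x+\xi,\ Y\in\mathbb R^{2\vee2},\ Y\succeq0\}=-\sqrt{x+\xi}. \tag{11}$$

Assumption 1 is immediate, and $F''\ge1/21$. With $r=\sqrt{x+\xi}$, the optimal matrices are $Y=(1,r)^{\mathsf T}(1,r)$ and $S=(r,-1)^{\mathsf T}(r,-1)/(2r)$.

To check Assumption 2, take a vector in the kernel of the Jacobian of (4). Then $\Delta Y$ has zero diagonal and $\Delta S$ is diagonal. Multiplying the linearized last equation on both sides by $(r,-1)$ gives $\Delta Y=0$. Its diagonal entries then give $\Delta S=0$, and so $\Delta\pi=0$.

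**Theorem 2.** *For (11) with $K$ distinct realizations, the block orders $b_i$ of any DSDP equivalent satisfy*

$$\sum_i b_i(b_i+1)/2\ge K.$$

*In particular, its order is at least $\sqrt{2K}-1/2$. If all its blocks have order at most $b$, then its order is at least $2K/(b+1)$.*

*Proof.* Put the equivalent in primal standard form, with matrix variable $X$ and affine functions $x(X)$ and $t(X)$. Pass to the smallest face of the cone that contains the feasible set. This makes the system strictly feasible without increasing any block order. Let $n$ be the dimension of the resulting space of block diagonal symmetric matrices. It suffices to prove that $n\ge K$.

Let $\mathbb F$ be the field generated by all the coefficients, the $p_k$ and the $\xi_k$. Choose $x_*\in(0,1)$ transcendental over $\mathbb F$, and add the equation $x(X)=x_*$. The system remains strictly feasible, because an affine map takes the relative interior of a convex set onto the relative interior of its image.

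Write the equations as $\mathcal AX=\bar h$, and let $\bar C$ be the gradient of $t$. The minimum of $t$ is attained and equals $F(x_*)$. By strong duality, $t$ takes this value on the complex variety

$$\mathcal V:=\{(X,S):\mathcal AX=\bar h,\ S-\bar C\in\operatorname{range}\mathcal A^*,\ XS=0\}.$$

The linear conditions define an affine space of dimension $n$. By (F6), $\mathcal V$ has at most $2^n$ irreducible components.

We claim that $t$ is constant on each component. The smooth points of a component at which $\operatorname{rank}X$ is largest form a dense connected manifold. Let $(\dot X,\dot S)$ be tangent to it. Since $\mathcal A\dot X=0$, we have $\bar C\bullet\dot X=S\bullet\dot X$. Constancy of the rank gives $u^{\mathsf T}\dot Xv=0$ for all $u,v\in\ker X$. The symmetric matrix $S$ has range in $\ker X$, so it is a linear combination of such matrices $uv^{\mathsf T}$. Thus $S\bullet\dot X=0$, which proves the claim.

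The elements $x_*+\xi_k$ are distinct monic irreducible polynomials in $\mathbb F[x_*]$. So no product of a nonempty subset of them is a square in $\mathbb F(x_*)$. Their square roots are therefore linearly independent over $\mathbb F(x_*)$, and every change of their signs extends to an automorphism of $\mathbb C$ fixing $\mathbb F(x_*)$.

These automorphisms preserve $\mathcal V$. Hence $t$ takes all $2^K$ distinct values $\sum_k\pm p_k\sqrt{x_*+\xi_k}$ on $\mathcal V$, and $2^K\le2^n$. □

**Remark.** The bound for restricted block orders is also nearly attained. In Proposition 1, apply Lemma 2 separately to groups of $M$ monomials, and apply (1) separately to groups of $M$ coordinates of $z$. The proof is unchanged, since it uses the ball constraint only through $|z|_\infty\le1$. The large blocks are replaced by $O(K/M)$ blocks of order $O(M^{1/2+\varepsilon})$. Thus, for fixed $0<\alpha\le1/2$, the least order of an equivalent of (11) with blocks of order at most $K^\alpha$ is $K^{1-\alpha+o(1)}$.

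### 5.3 Sampled problems with nonsmooth recourse

We now use Assumption 3 in place of nondegeneracy and strong convexity. Near a given decision, Proposition 1 will handle all but a small fraction of the realizations. The exceptional realizations of different neighborhoods will share blocks.

Let $\varphi(\eta,\zeta)$ be the second-stage value for the right-hand side $\hat h(\zeta)+E\eta$. Then

$$Q(x,\xi)=\varphi(\chi_x(\xi)),\qquad \chi_x(\eta,\zeta):=(\eta-\hat B(\zeta)x,\zeta).$$

Each $\chi_x$ preserves volume and has a polynomial inverse.

Fix an open ball containing $\chi_x(\Xi)$ for all $x\in\mathcal X$. Let $\mathcal D$ be the open set of points in this ball at which the problem defining $\varphi$ meets the conditions of Assumption 1. Let $\mathcal O\subset\mathcal D$ be the dense open set near whose points $\varphi$ is analytic. By (F3), it is semialgebraic, so it has finitely many connected components $\mathcal O_i$. On $\mathcal O$ put

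$$H:=\hat B^{\mathsf T}(\nabla^2_\eta\varphi)\hat B\succeq0,$$

so that $\nabla_x^2Q(x,\xi)=H(\chi_x(\xi))$. Let $V_i$ be the span of the ranges of $H$ over $\mathcal O_i$, and let $\Pi_i$ be the orthogonal projection onto $V_i$.

For $x,\bar x\in\mathcal X$ and $\xi\in\Xi$, define

$$r(x,\xi):=\min\{\operatorname{dist}(\chi_x(\xi),\mathbb R^e\setminus\mathcal O),\ \operatorname{dist}(\xi,\partial\Xi)\},$$

$$\Delta(x,\bar x,\xi):=Q(x,\xi)+Q(\bar x,\xi)-2Q\big(\tfrac{x+\bar x}2,\xi\big),\qquad \omega(x,\bar x):=\max_{\xi\in\Xi}\Delta(x,\bar x,\xi).$$

These functions are nonnegative, Lipschitz and semialgebraic. Since $\chi_x(\Xi)$ lies in the closure of $\mathcal O$, applying (F5) to $\partial\mathcal O$ and $\partial\Xi$ gives

$$\operatorname{vol}\{\xi\in\Xi:r(x,\xi)\le\tau\}=O(\tau),\quad\text{uniformly in }x. \tag{12}$$

**Lemma 4.** *Under Assumptions 1 and 3, there are constants $A\ge1$, $s$ and $q$ such that the following hold for all small $\delta>0$, all $x,\bar x\in\mathcal X$ and all $\xi\in\Xi$. Here $a:=\delta^A$.*

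*(a) If $r(x,\xi)\ge\delta/2$, then the points $\chi_{x+a^2u}(\xi)$ with $|u|_\infty\le1$ lie in one component of $\mathcal O$. For these $u$, we have $Q(x+a^2u,\xi)=Q(x,\xi)+ag(u)$ with $g$ tame.*

*(b) If $r(x,\xi)\ge\delta$, $\chi_x(\xi)\in\mathcal O_i$ and $v\in\mathbb R^d$, then $\Xi$ contains a ball of radius $a$ whose points $\xi'$ satisfy*

$$r(x,\xi')\ge\delta/2,\qquad \chi_x(\xi')\in\mathcal O_i,\qquad v^{\mathsf T}H(\chi_x(\xi'))v\ge a|\Pi_iv|^2.$$

*(c) $r(\bar x,\xi)^A\le\omega(x,\bar x)+r(x,\xi)$.*

*Proof.* We show that each part holds for all sufficiently large $A$.

(a) Apply (F4) on each $\mathcal O_i$, adding trivial variables and equations to obtain a common $s$. The points of $\mathcal O_i$ at distance at least $\delta/2$ from $\partial\mathcal O$ form a compact set. On it, (F1) bounds $|y|$ by $\delta^{-O(1)}$, and bounds the largest absolute $s\times s$ minor of the Jacobian from below by $\delta^{O(1)}$.

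Select $s$ equations that attain this largest minor at $\chi_x(\xi)$. Substituting $\chi_{x'}(\xi)$ gives a polynomial system in $(x',y)$ of bounded degree, to which Lemma 3 applies at $x'=x$ with $\Lambda=\delta^{-O(1)}$. The points in question stay in $\mathcal O_i$ because they move by $O(a^2)<\delta/2$.

(b) Since $H=\Pi_iH\Pi_i$ on $\mathcal O_i$, it suffices to treat unit vectors $v\in V_i$; the last inequality is trivial when $\Pi_iv=0$. Let $\Lambda_0\ge1$ be a Lipschitz constant on $\Xi$ for all the maps $\chi_x$. The ball of radius $\delta/(2\Lambda_0)$ about $\xi$ lies in $\Xi$, and the first two conclusions hold on it.

The maximum of $v^{\mathsf T}H(\chi_x(\xi'))v$ over $|\xi'-\xi|\le\delta/(4\Lambda_0)$ is positive. Otherwise the analytic function $v^{\mathsf T}Hv$ would vanish throughout $\mathcal O_i$, which would give $v\perp V_i$.

This maximum is continuous on the compact set of admissible $(x,\xi,v)$. Its minimum over that set is a positive semialgebraic function of $\delta$, and so is at least $\delta^{O(1)}$ by (F1). Also by (F1), the derivatives of $H\circ\chi_x$ on the larger ball are at most $\delta^{-O(1)}$. For large $A$, the ball of radius $a$ about a maximizer therefore has the required properties.

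(c) Suppose that $\omega(x,\bar x)=0$ and $r(\bar x,\xi)>0$. Then $\xi$ is interior to $\Xi$, and every convex function $Q(\cdot,\xi')$ is affine on the segment from $\bar x$ to $x$. For $\xi'$ near $\xi$,

$$\varphi(\chi_x(\xi'))=Q(\bar x,\xi')+\nabla_xQ(\bar x,\xi')^{\mathsf T}(x-\bar x).$$

The right side is analytic in $\xi'$. So $\varphi$ is analytic near $\chi_x(\xi)$, and $r(x,\xi)>0$.

Thus $r(\bar x,\xi)$ vanishes wherever $\omega(x,\bar x)+r(x,\xi)$ does. Apply (F2) on $\mathcal X\times\mathcal X\times\Xi$. Since $r\le1/2$, increasing the exponent absorbs the constant. □

**Theorem 3.** *Let Assumptions 1 and 3 hold. There is a constant $\gamma>0$, depending only on the model and the density bounds, with the following property. For all large $K$, with probability at least $1-\exp(-\gamma\sqrt K)$, Problem (3) has a DSDP equivalent of order at most $K^{1-\gamma}$.*

*Proof.* *Step 1: the sample.* Divide $\Xi$ into cubes of side $1/\lceil K^{1/(2e)}\rceil$. By the Chernoff bound, with probability $1-\exp(-\Omega(\sqrt K))$ every cube contains $\Theta(\sqrt K)$ sample points. Assume from now on that this event occurs. Counting cubes, and using (12) and the Lipschitz continuity of $r$, we obtain two facts for $K^{-1/(3e)}\le\tau\le1$.

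- **(S1)** Every ball of radius $\tau$ centered in $\Xi$ contains $\Omega(\tau^eK)$ sample points.
- **(S2)** For every $x\in\mathcal X$, at most $O(\tau K)$ indices $k$ satisfy $r(x,\xi_k)\le\tau$.

Set

$$a:=K^{-1/(16d(e+7))},\qquad \delta:=a^{1/A},\qquad w:=\delta^{1/(e+2)},\qquad \varepsilon:=\frac1{16(d+1)}.$$

*Step 2: local lifts.* Fix a center $x_J\in\mathcal X$. Call $\mathcal O_i$ *active* if it contains $\chi_{x_J}(\xi)$ for some $\xi$ with $r(x_J,\xi)\ge\delta$. Call $k$ *regular* if $r(x_J,\xi_k)\ge\delta/2$ and $\chi_{x_J}(\xi_k)$ lies in an active component. Let $\mathcal E_J$ be the set of all other indices. Every $k\in\mathcal E_J$ has $r(x_J,\xi_k)<\delta$, so $|\mathcal E_J|=O(\delta K)$ by (S2). Put

$$F_J:=q_0+\frac1K\sum_{k\notin\mathcal E_J}Q(\cdot,\xi_k).$$

Let $\Pi$ be the orthogonal projection onto the sum of the active $V_i$ and the range of $\nabla^2q_0$. Lemma 4(b) and (S1) give $\nabla^2F_J(x_J)\succeq\Omega(a^{e+1})\Pi_i$ for each active $i$. Also $\nabla^2F_J(x_J)\succeq\nabla^2q_0$. Only finitely many collections of subspaces can occur, so averaging these inequalities gives

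$$\nabla^2F_J(x_J)\succeq\Omega(a^{e+1})\Pi.$$

By Lemma 4(a), $f(u):=F_J(x_J+a^2u)$ has the form required in Proposition 1, and its Hessian has range in that of $\Pi$ throughout the unit cube. Hence $(I-\Pi)\nabla f$ is constant, and $f(u)-f(\Pi u)$ is linear on the unit ball.

Proposition 1 now applies with $\mu=\Theta(a^{e+5})$. It gives a lift of the epigraph of $F_J$ over a *cell* $\mathcal X_J$, the intersection of $\mathcal X$ with a ball about $x_J$ of radius $\Theta(a^{e+7}K^{-\varepsilon})\le\delta$. Cover $\mathcal X$ by $O(K^{1/16+d\varepsilon})$ cells.

Let $\mathcal S_J$ be the set of tuples $(x,t,(Y_k)_{k\in\mathcal E_J})$, with $Y_k$ symmetric, that satisfy

$$x\in\mathcal X_J,\qquad t\ge F_J(x),\qquad B_kx+\mathcal W_kY_k=h_k,\qquad \sum_{k\in\mathcal E_J}|Y_k|^2\le R^2|\mathcal E_J|. \tag{13}$$

We do not require $Y_k\succeq0$. The set $\mathcal S_J$ is nonempty, closed and convex, and its only recession direction increases $t$. By (1), it has a lift of order $O(K^{1/2+\varepsilon})$. These lifts have total order $O(K^{5/8})$.

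*Step 3: shared blocks.* For each cell $I$, put

$$\mathcal U_I:=\{k:r(x_I,\xi_k)\le3w^{1/A}\}.$$

By (S2), there is a positive integer $b=O(w^{1/A}K)$ with $|\mathcal U_I|\le b$ for all $I$. Assign the indices independently and uniformly to $2b$ *buckets*. A given $k\in\mathcal U_I$ is then the only member of $\mathcal U_I$ in its bucket with probability at least $1/2$.

Repeat this $\lceil3\log_2K\rceil$ times, with new buckets each time. There are at most $K^2$ pairs $(I,k)$. By the union bound, we can fix an outcome in which, for every $I$ and every $k\in\mathcal U_I$, some bucket meets $\mathcal U_I$ exactly in $\{k\}$.

Homogenize the lifts of the $\mathcal S_J$ with multipliers $\lambda_J\ge0$ that sum to one. Denote their projected variables by $(x^J,t^J,(Y_k^J))$, and set $Y_k^J:=0$ for $k\notin\mathcal E_J$. Impose

$$\bar x=\sum_Jx^J,\qquad \bar t=\sum_J\Big(t^J+\frac1K\sum_kC_k\bullet Y_k^J\Big),$$

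$$\sum_{k\in\mathcal B}\sum_JY_k^J\succeq0\quad\text{for every bucket }\mathcal B. \tag{14}$$

The order is $O(K^{5/8}+w^{1/A}K\log K)$. Since $w$ is a fixed negative power of $K$, this is at most $K^{1-\gamma}$ for some $\gamma>0$ and all large $K$.

*Step 4: exactness.* Given $(\bar x,\bar t)\in\operatorname{epi}F$, put $\lambda_J=1$ on a cell containing $\bar x$. Use optimal second-stage solutions there, and set the variables of all other cells to zero. This gives a solution.

Conversely, take any solution. Write $x^J=\lambda_J\hat x^J$ with $\hat x^J\in\mathcal X_J$. Then $\bar x\in\mathcal X$. Let $(\pi_k,S_k)$ be dual optimal at $(\bar x,\xi_k)$, and put $\ell_k(x):=\pi_k^{\mathsf T}(h_k-B_kx)$. We have $\ell_k\le Q(\cdot,\xi_k)$, with equality at $\bar x$. Applying this at the midpoint of $x$ and $\bar x$ gives

$$Q(x,\xi_k)-\ell_k(x)\ge\Delta(x,\bar x,\xi_k).$$

For $k\in\mathcal E_J$, the equations in (13) give $C_k\bullet Y_k^J=\lambda_J\ell_k(\hat x^J)+S_k\bullet Y_k^J$. Using the convexity of $q_0$, we obtain

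$$\bar t-F(\bar x)\ge\sum_J\frac{\lambda_J}K\sum_{k\notin\mathcal E_J}\Delta(\hat x^J,\bar x,\xi_k)+\frac1K\sum_k\sum_JS_k\bullet Y_k^J. \tag{15}$$

Call $J$ *near* if $\omega(x_J,\bar x)\le w$, and *far* otherwise. Let $\lambda$ be the sum of $\lambda_J$ over the far cells. We bound the two terms of (15) in terms of $\lambda$.

For a far cell, $\omega(\hat x^J,\bar x)\ge w-O(\delta)\ge w/2$. So $\Delta(\hat x^J,\bar x,\cdot)\ge w/4$ on the part of $\Xi$ within distance $\Omega(w)$ of a maximizer. By (S1), this part contains $\Omega(w^{e+1-1}K)=\Omega(w^eK)$ sample points. Only $O(\delta K)=O(w^{e+2}K)$ of them have indices in $\mathcal E_J$. The first term of (15) is therefore at least

$$\Omega(w^{e+1})\lambda=\Omega(\delta/w)\lambda.$$

For the second term, let $Y_k^{\rm near}$ and $Y_k^{\rm far}$ be the sums of $Y_k^J$ over the near and far cells. By (13) and the Cauchy–Schwarz inequality,

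$$\sum_k|Y_k^{\rm far}|\le\sum_{J\text{ far}}\lambda_JR|\mathcal E_J|=O(\delta K)\lambda. \tag{16}$$

Choose a cell $I$ containing $\bar x$. If $J$ is near and $k\in\mathcal E_J$, then Lemma 4(c) gives $r(\bar x,\xi_k)\le(w+\delta)^{1/A}\le2w^{1/A}$. Since $|\bar x-x_I|\le\delta$, it follows that $k\in\mathcal U_I$. Thus $Y_k^{\rm near}=0$ for $k\notin\mathcal U_I$.

For $k\in\mathcal U_I$, choose a bucket $\mathcal B(k)$ that meets $\mathcal U_I$ exactly in $\{k\}$. The inner product of its inequality (14) with $S_k\succeq0$ yields

$$S_k\bullet Y_k^{\rm near}\ge-R\sum_{k'\in\mathcal B(k)}|Y_{k'}^{\rm far}|.$$

The buckets $\mathcal B(k)$ are distinct, and each index lies in $O(\log K)$ buckets. Also $S_k\bullet Y_k^{\rm far}\ge-R|Y_k^{\rm far}|$ for every $k$. By (16), the second term of (15) is at least $-O(\delta\log K)\lambda$. Altogether,

$$\bar t-F(\bar x)\ge\delta\lambda\big(\Omega(1/w)-O(\log K)\big)\ge0$$

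for large $K$. Hence the system is a lift of $\operatorname{epi}F$. Decreasing $\gamma$ if necessary gives the stated probability. □

## 6 Concluding Remarks

For two classes of strictly feasible SSDPs of fixed dimensions, an exact deterministic equivalent does not need a block for each realization. With nondegenerate recourse and a fixed modulus of strong convexity, the worst-case order is $K^{1/2+o(1)}$. By Theorem 2, large blocks are essential to this saving: with blocks of bounded order, the usual formulation is optimal in the worst case up to a constant factor.

These results concern the size of formulations. The iteration bound of [15], used in [11], is proportional to the square root of the order, and Theorem 1 reduces that factor from $K^{1/2}$ to $K^{1/4+\varepsilon}$. We have not bounded the conditioning of the new formulations, and their constants are large, so we claim no improvement in running time.

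We have also not determined the best exponent for sampled nonsmooth problems. After a shift of $\xi$, example (11) with uniform sampling satisfies Assumption 3, so $\gamma$ cannot exceed $1/2$ in general. Whether order $K^{1/2+o(1)}$ always suffices under Assumptions 1 and 3 remains open.
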